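# Sharp Discretization Error of Score-matching Diffusion Models under a Finite Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Berthet and Bartlett (2026) showed that a score-matching diffusion model learns any distribution with a finite $q$-th moment at the rate $n^{-1/d}$ in the Wasserstein-$p$ distance, where $d$ is an intrinsic dimension. Their proof runs an exponential integrator for more than $n^{2p/d}$ steps and treats the ambient dimension $D$ as a constant. We determine how far this can be improved. With exact scores and step size $\kappa$, the worst-case value of $\mathbb W_p^p$ over the moment class is $\kappa e^{\Psi}$ for an explicit exponent $\Psi$, up to a factor polynomial in $D$, the time horizon and logarithmic terms. Two conclusions follow. First, for this sampler, $n^{p/d}$ steps are necessary and sufficient for the rate $n^{-1/d}$, up to logarithms and whatever the value of $q$. Second, at a fixed step size and a long horizon, the worst-case error is exponential in $D$, even over finitely supported targets. The exponential rate is a multiple of a Rényi divergence between two Gaussians, and Student's $t$ distributions attain it.

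## 1 Introduction

A statistical guarantee for a diffusion model combines a bound on the sampling error of the training set with a bound on the numerical error of the sampler. Chakraborty, Berthet and Bartlett (2026), henceforth CBB, gave such a guarantee in the Wasserstein-$p$ distance under only a finite $q$-th moment. They bound the numerical error in Kullback–Leibler (KL) divergence, as in Benton et al. (2024). They then pass to total variation (TV), and finally to $\mathbb W_p$ by truncating the output. Each passage may lose something, so the true cost of their sampler is not apparent from the proof.

Sharper TV bounds are available. Li and Yan (2025) proved that the TV error of the DDPM sampler is of first order in the step size, and Cai, Jiao and Li (2026) treated a broad family of update coefficients. However, even a TV error of order $\kappa$ gives only $\mathbb W_p^p\lesssim\kappa^{1-p/q}$ after truncation. Accuracy $\varepsilon$ then costs $\varepsilon^{-pq/(q-p)}$ steps, and this exponent is unbounded as $q\downarrow p$. Direct $\mathbb W_2$ bounds of order $\kappa$ hold under regularity conditions on the target, and Gaussian examples show that $1/\varepsilon$ steps are needed (Gao, Nguyen and Zhu, 2025; Arsenyan, Vardanyan and Dalalyan, 2025). We show that the correct order under a moment condition is $\varepsilon^{-p}$.

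Several other works are close to ours. Hurault, Moreau and Peyré (2026) expand the weak error of a diffusion sampler under regularity conditions, and Dennehy et al. (2026) observe numerically that discretization can bias mixture weights. Yu and Yu (2026) and Fassina et al. (2026) give guarantees for heavy-tailed targets. Zhou (2026) shows that a small score error does not ensure Wasserstein convergence. The exponentially large errors found here occur with no score error at all.

### 1.1 Contributions

- We determine the worst-case $\mathbb W_p$ error of the sampler of CBB, up to polynomial factors, jointly in the step size, the horizon and the dimension (Theorem 4).
- We show that $n^{p/d}$ steps, up to logarithms, are necessary and sufficient for their statistical rate (Theorem 5). This is less than the square root of the number used in their proof.
- We show that for Student's $t$ data and exact scores, a *typical* output has norm exponential in $D$, and we compute the exponent (Proposition 1).

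### 1.2 Organization

Section 2 presents the Student example. Section 3 fixes the model, and Section 4 defines $\Psi$. Section 5 states the main results and outlines their proofs, and Section 6 concludes. The appendices contain complete proofs.

## 2 A Proof of Concept Result

For standard Gaussian data the score is $-x$ at all times. A step of size $\kappa$ of the exponential integrator is then $Y\mapsto(2-e^\kappa)Y+\sqrt{e^{2\kappa}-1}\,Z$, whose stationary variance is
$$v=\frac{1+e^\kappa}{3-e^\kappa}=1+\kappa+O(\kappa^2).\tag{1}$$
Such a bias is familiar from the unadjusted Langevin algorithm (Roberts and Tweedie, 1996). It is mild for Gaussian data, but polynomial tails amplify it. Write $f(x)=x-1-\log x$.

**Proposition 1.** *Fix $0<\kappa\le1/2$ and $\alpha>2$. Let $Y_0$ be the output of the sampler (2) below, run with the exact score of the standard Student distribution on $\mathbb R^D$ with $\alpha$ degrees of freedom. Suppose that the horizon satisfies $T\ge Df(v)/(2\alpha)$, and that $T$ and the logarithm of the inverse early stopping time are at most polynomial in $D$. Then*
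$$\frac1D\log\|Y_0\|\longrightarrow\frac{f(v)}{2\alpha}>0\quad\text{in probability as }D\to\infty.$$

A data point has norm of order $\sqrt D$, so almost every output is exponentially too large. Truncation at a subexponential level would send almost every output to the origin.

Here is the informal reason. At time $u$, the exact score weighs two explanations for a point of squared norm $vD$. One is unusually large noise, of probability about $e^{-Df(v)/2}$. The other is a data point at scale $e^u$, of probability about $e^{-\alpha u}$. When $u$ falls below $Df(v)/(2\alpha)$, the second explanation wins. From then on the sampler preserves its own excess variance as if it were signal.

## 3 Background

### 3.1 Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbb W_p$ is the associated Wasserstein distance, and $\mathcal M_q(\mu)=(\int\|x\|^q\,d\mu)^{1/q}$. We identify absolutely continuous laws with their densities. The vectors $Z,Z_1,Z_2,\dots$ are independent standard Gaussians. If $X\sim\nu$, then $\mathcal T_R(\nu)$ is the law of $X\mathbf 1\{\|X\|_\infty\le R\}$.

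The positive constants $c,C$ may change from line to line. They depend only on $p$ and $q$ unless stated otherwise. In statements about the sample size $n$, the symbols $\lesssim,\gtrsim$ hide any factor independent of $n$.

### 3.2 Score Matching Diffusion Models

**Forward process.** We use the standard Ornstein–Uhlenbeck process, which is the case $\beta_t\equiv1$ of CBB. Its marginal $P_u$ is the law of $e^{-u}X+\sqrt{1-e^{-2u}}\,Z$ with $X\sim\mu$.

**Reverse process.** The partition of CBB is
$$u_0=\delta,\qquad u_k=u_{k-1}+h_k,\qquad h_k=\kappa(u_{k-1}\wedge1),\qquad T=u_N.$$
Given a score function $s$, their sampler starts from $Y_N\sim\mathcal N(0,I_D)$ and sets
$$Y_{k-1}=Y_k+(e^{h_k}-1)\big(Y_k+2s(Y_k,u_k)\big)+\sqrt{e^{2h_k}-1}\,Z_k,\qquad k=N,\dots,1.\tag{2}$$
We write $Q[s]$ for the law of $Y_0$, and $Q(\mu)$ when $s(\cdot,u)=\nabla\log P_u$. Unless stated otherwise, $Y_k$ refers to this exact score.

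Throughout, $0<\kappa\le1/2$, $0<\delta\le1$ and $T\ge2\log(1/\kappa)$. We put
$$\Lambda=D+T+\log\frac1{\kappa\delta}\ge3,\qquad\Gamma=\Lambda/\kappa.$$

**Score matching.** The training loss is
$$\mathcal L_\mu(s)=\sum_{k=1}^Nh_k\,\|s(\cdot,u_k)-\nabla\log P_{u_k}\|^2_{L^2(P_{u_k})}.$$
Let $\hat\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. The estimator of CBB is $\mathcal T_R(Q[\hat s_n])$, where $\hat s_n$ minimizes $\mathcal L_{\hat\mu_n}$ over a class of networks.

## 4 Intrinsic Dimension and the Amplification Exponent

Let $\mathscr N_\varepsilon(\mu,\tau)$ be the least number of $\varepsilon$-balls that cover a set of $\mu$-mass at least $1-\tau$. CBB define
$$d^\star_{p,q}(\mu)=\inf\Big\{s>2p:\ \limsup_{\varepsilon\downarrow0}\frac{\log\mathscr N_\varepsilon\big(\mu,\varepsilon^{spq/((q-p)(s-2p))}\big)}{\log(1/\varepsilon)}\le s\Big\}.$$
Their Theorem 10 states that $\mathbb E\,\mathbb W_p^p(\mu,\hat\mu_n)\lesssim n^{-p/d}$ if $\mathcal M_q(\mu)<\infty$ and $d>d^\star_{p,q}(\mu)$. Every finitely supported measure has the smallest possible dimension, $2p$. The worst-case error of the sampler is governed by a different quantity.

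**Definition 2.** Let $\mathcal I(x)=\frac D2f(x\vee1)$. For $0<p<q$, the *amplification exponent* is
$$\Psi=\max\Big\{\frac pq\,\mathcal I(\varrho)-\mathcal I(\varrho/v):\ \varrho\ge1,\ \mathcal I(\varrho)\le qT\Big\}.$$

**Proposition 3.**

(a) *$p\min\{T,\ D\kappa^2/(8q)\}\le\Psi\le\min\{pT,\ C\kappa\Lambda\}$.*

(b) *If $v<q/p$, then $\Psi\le D\psi$, where*
$$\psi=\frac{q-p}{2q}\log\frac{q-p}{q-pv}-\frac p{2q}\log v=\frac{p\,\kappa^2}{4(q-p)}+O(\kappa^3).$$
*Equality holds when $qT\ge\mathcal I(\varrho_*)$, with $\varrho_*=v(q-p)/(q-pv)$.*

(c) *If $v>q/p$ and $D$ is fixed, then $\Psi/T\to p-q/v$ as $T\to\infty$.*

The number $\psi$ is $p/q$ times the Rényi divergence of order $q/(q-p)$ of $\mathcal N(0,v)$ from $\mathcal N(0,1)$.

## 5 Theoretical Analyses

### 5.1 Assumptions

**Assumption 1.** $1\le p<q$, $q\ge2$, and $\mathcal M_q(\mu)\le M$ for some $M\ge1$.

**Assumption 2.** $\delta\le\kappa^{2/p}$ and $T\ge2\log\frac1\kappa+\frac1{q-p}\log\frac{M^q}\kappa$.

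Assumption 2 ensures that early stopping and initialization do not dominate the discretization error.

### 5.2 Main Results

Let $\mathcal E=\sup\{\mathbb W_p^p(\mu,Q(\mu)):\mathcal M_q(\mu)\le1\}$. No truncation is applied here.

**Theorem 4 (Worst-case error of the sampler).** *Under Assumptions 1 and 2 with $M=1$, for all $D\ge1$ and $0<\kappa\le1/2$,*
$$\Lambda^{-C}\,\kappa\,e^{\Psi}\ \le\ \mathcal E\ \le\ \Lambda^{C}\,\kappa\,e^{\Psi}.$$
*If $\kappa\le\Lambda^{-C}$, then more precisely $c\kappa\le\mathcal E\le C\kappa(\Lambda^5+D^{p/2})$. The lower bounds remain true if the supremum is restricted to empirical measures of finite data sets.*

**Theorem 5 (Steps needed for the statistical rate).** *Fix $D$, exponents $p,q$ as in Assumption 1, $d>2p$ and $0<\theta\le p/d$. Take*
$$\kappa=n^{-\theta},\qquad\delta=n^{-2/d},\qquad R=n^{\frac p{d(q-p)}},\qquad T\in[C_0\log n,\ C_0\log n+1],$$
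*where $C_0=C_0(p,q,d)$ is large enough, so that $N\asymp n^\theta\log n$. Let $\hat s_n$ be any score estimate with $\mathcal L_{\hat\mu_n}(\hat s_n)\le n^{-2pq/(d(q-p))}$. The following hold for large $n$.*

(a) *For every $\mu$ with $\mathcal M_q(\mu)<\infty$,*
$$\mathbb E\,\mathbb W_p\big(\mu,\mathcal T_R(Q[\hat s_n])\big)\lesssim\mathbb E\,\mathbb W_p(\mu,\hat\mu_n)+n^{-\theta/p}(\log n)^{5/p}.$$

(b) *For a fixed distribution $\mu$ on two points,*
$$\mathbb E\,\mathbb W_p\big(\mu,\mathcal T_R(Q[\hat s_n])\big)\gtrsim n^{-\theta/p}.$$

**Choice of partition.** By Theorem 5, $\theta=p/d$ is the smallest exponent that gives the rate $n^{-1/d}$, up to logarithms, for all $\mu$ with $\mathcal M_q(\mu)<\infty$ and $d^\star_{p,q}(\mu)<d$. The proof of Theorem 13 of CBB uses $\theta=\frac{2p}d+\frac2{d(q-p)}$, which is more than twice as large. The statement of that theorem prints an exponent $p$ times smaller than the one in its proof. Part (b) shows that, with accurate scores, the printed value is insufficient when $p>2+\frac2{p(q-p)}$.

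**Truncation and score accuracy.** The oracle inequality of CBB (their Lemma 14) contains the terms $R^{-(q-p)/p}$ and $R\,\mathcal L^{1/(2p)}$. Our $R$ and our tolerance for $\mathcal L$ are the values that make both terms of order $n^{-1/d}$. The saving in steps therefore needs no greater score accuracy than that inequality does.

**Role of the ambient dimension.** For fixed $\kappa$ with $v<q/p$, a horizon that is a large enough multiple of $D$, and $\log(1/\delta)$ at most polynomial in $D$, Theorem 4 gives $\log\mathcal E=D\psi+O(\log D)$. This already holds over targets with $d^\star_{p,q}=2p$. Thus no bound for the untruncated sampler can depend only on the moment bound, the step size and the intrinsic dimension, even with a polynomial factor in $D$ and $T$.

### 5.3 Proof Sketch of the Main Results

#### 5.3.1 Upper bound for small steps

A TV bound allows all the misplaced mass to lie in the tail. To exclude this, we compare probabilities multiplicatively in *both* directions.

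**Lemma 6.** *Suppose Assumptions 1 and 2 hold, and let $\omega=\mu(\|x\|>\kappa e^T)$. For every $A\ge1$ there is $C_A$ such that, if $\eta:=C_A\kappa\Lambda^5\le1$, then for all $k$ and all Borel sets $B$,*
$$\mathbb P(Y_k\in B)\le e^\eta P_{u_k}(B)+e^{-A\Lambda},\qquad P_{u_k}(B)\le e^\eta\,\mathbb P(Y_k\in B)+e^{-A\Lambda}+3\omega.$$

The proof splits each step into a change of variables and a Gaussian convolution, following Li and Yan (2025). It uses auxiliary noise levels, as do Cai, Jiao and Li (2026). This form of closeness and its composition rule are standard in differential privacy (Dwork and Roth, 2014).

**Corollary 7.** *Under the conditions of Lemma 6, with $A$ large enough in terms of $p$ and $q$,*
$$\mathbb W_p^p(\mu,Q(\mu))\le C\eta\,\big(1+\mathcal M_p^p(\mu)\big)+C(D\delta)^{p/2}.$$
*Moreover, $\operatorname{TV}(Q[s],Q(\mu))\le4\sqrt{\mathcal L_\mu(s)}+2Ne^{-A\Lambda}$ for every $s$.*

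#### 5.3.2 Lower bound for small steps

Let $\mu_w$ put mass $w$ on the first basis vector $e_1$ and mass $1-w$ on the origin. The sampler gives too much weight to the lighter point.

**Lemma 8.** *Suppose Assumption 2 holds with $M=1$, and $\kappa\le\Lambda^{-C}$. For $w\in[1/5,1/3]$, we have $Q(\mu_w)(x_1\ge1/2)\ge w+c\kappa$.*

The proof is a weak error expansion in the style of Talay and Tubaro (1990). Three first-order terms compete, and an integration by parts shows that their sum is positive.

#### 5.3.3 Bounds for large steps

The sampler follows a Gaussian chain with inflated variance until the score attributes the current point to the tail. The Neyman–Pearson argument bounds the probability that this happens at each scale.

**Lemma 9.** *Let $0<p<q$, $q\ge2$ and $\mathcal M_q(\mu)\le\Gamma$. Then $\mathbb E\|Y_0\|^p\le\Gamma^Ce^\Psi$.*

Student distributions attain this bound. Let $\mathrm{St}(\alpha,r)$ be the law of $rZ/\sqrt{\chi^2_\alpha}$, with independent numerator and denominator.

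**Lemma 10.** *Fix $A\ge2$, and let $\mu=\mathrm{St}(\alpha,r)$ with $2\le\alpha\le A$ and $\Gamma^{-A}\le r\le A$. There is $C=C(A)$ such that, whenever $u:=\mathcal I(\varrho)/\alpha$ lies in $[C\log\Gamma,\ T]$,*
$$\mathbb P\big(\|Y_0\|\ge\Gamma^{-C}e^u\big)\ge(1-\Gamma^{-1})\,\mathbb P(v\chi_D^2\ge D\varrho).$$

### 5.4 Discussion of the Lower Bounds

Our lower bounds concern the sampler (2) with the stated partition. They are not bounds for all algorithms: other samplers reach accuracy $\varepsilon$ in TV with a number of score queries polylogarithmic in $1/\varepsilon$ (Chen et al., 2026). We have not optimized the power of $\Lambda$, so the factor $e^\Psi$ is informative only when $\Psi$ exceeds a multiple of $\log\Lambda$. We also do not bound the size of the finite data sets that realize the exponential lower bound.

## 6 Conclusions

Under a moment condition, the exponential integrator makes two errors that determine its worst case. It misallocates a fraction of order $\kappa$ of the mass between modes, which forces $n^{p/d}$ steps. It also mistakes its excess variance for tail data, which produces the factor $e^\Psi$. Theorem 4 shows that no target does substantially worse. The exact polynomial dependence on $D$ for small steps, and the possible benefit of other partitions, remain open.

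# Appendices

Symbols introduced within Appendices B–E are local to them.

## A Supporting Results

### A.1 Standard facts

We use the inequality $\mathbb W_p^p(P,P')\le2^{p-1}\int\|x\|^p\,d|P-P'|$ (Villani, 2009, Theorem 6.15). We also use two facts about Gaussians. A centered $L$-Lipschitz function of $Z$ is sub-Gaussian with variance proxy $L^2$, and so has variance at most $L^2$. The law of $\|x+Z\|$ is stochastically increasing in $\|x\|$.

The function $\mathcal I$ is convex, nondecreasing and $(D/2)$-Lipschitz. For $x\ge0$,
$$Dx\le2D+4\mathcal I(x),\qquad\frac{c\,e^{-\mathcal I(x)}}{D(x\vee1)}\le\mathbb P(\chi_D^2\ge Dx)\le e^{-\mathcal I(x)}.\tag{3}$$
The first inequality follows from $\log x\le x/2$, and the last is Chernoff's bound. For the remaining one, reduce to $x\ge1$, integrate the density over $[Dx,Dx+1]$ and apply Stirling's formula.

**Proof of Proposition 3.** Since $\kappa\le v-1\le1$, we have $\mathcal I(v)\ge D\kappa^2/8$. Taking the largest admissible $\varrho\le v$ gives the lower bound in (a). The bound $\Psi\le pT$ is immediate. For admissible $\varrho$, (3) gives $\mathcal I(\varrho)-\mathcal I(\varrho/v)\le D\varrho(v-1)/2\le C\kappa\Lambda$, which completes (a).

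The objective increases on $[1,v]$. On $[v,\infty)$ its derivative is $\frac D2\big[\frac pq-\frac1v+\frac{1-p/q}\varrho\big]$. If $v<q/p$, this changes sign at $\varrho_*$, where the objective equals $D\psi$. If $v>q/p$, it stays positive, and (c) follows from $\mathcal I(\varrho/v)/\mathcal I(\varrho)\to1/v$. ∎

### A.2 The rescaled sampler

Put $a_k=e^{u_k}$, $\sigma_k^2=a_k^2-1$, $b_k=a_k-a_{k-1}$, and
$$\Delta_k=\sigma_k^2-\sigma_{k-1}^2,\qquad g_k=2a_kb_k=\Delta_k+b_k^2,\qquad\epsilon_k=\frac{\Delta_k}{\sigma_k^2},\qquad\gamma_k=\frac{g_k}{\sigma_k^2}.$$
Note that $b_k^2/\Delta_k=\tanh(h_k/2)$.

Let $\pi_S=\mu*\mathcal N(0,SI_D)$. Write $\mathbb E_{S,y}$ for expectation over $X\sim\mu$ given $X+\sqrt SZ=y$, and let $m_k(y)=\mathbb E_{\sigma_k^2,y}X$. For $y_k=a_kY_k$, the recursion (2) becomes
$$y_{k-1}=\Phi_k(y_k)+\sqrt{\Delta_k}Z_k,\qquad\Phi_k(y)=y+g_k\nabla\log\pi_{\sigma_k^2}(y)=(1-\gamma_k)y+\gamma_km_k(y).\tag{4}$$
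We split $y_k=z_k+o_k$, where $z_N=y_N$, $o_N=0$ and
$$z_{k-1}=(1-\gamma_k)z_k+\sqrt{\Delta_k}Z_k,\qquad o_{k-1}=(1-\gamma_k)o_k+\gamma_km_k(y_k).\tag{5}$$
Thus $z_k\sim\mathcal N(0,V_kI_D)$, with $V_N=a_N^2$ and $V_{k-1}=(1-\gamma_k)^2V_k+\Delta_k$. Let $\mathcal F_k=\sigma(y_N,Z_N,\dots,Z_{k+1})$.

If $\mu=\mathcal N(0,r^2I_D)$ with $0\le r\le1$, put $S_k=\sigma_k^2+r^2$. Then each coordinate of $y_k$ has variance $S_k+E_k$, where by (4)
$$E_N=1-r^2,\qquad E_{k-1}=(1-g_k/S_k)^2E_k+b_k^2\,(4a_k^2/S_k-2).\tag{6}$$
The last term is at least $2b_k^2$. For $r=0$ we have $E_k=V_k-\sigma_k^2$.

**Lemma 11.**

(a) *The quantities $\log(\sigma_k^2/\sigma_{k-1}^2)$, $\epsilon_k$ and $\gamma_k$ lie in $[c\kappa,C\kappa]$. Also $\epsilon_k\le\gamma_k\le5/6$ and $N\le C\Gamma$.*

(b) *$\sigma_k^2\le V_k\le(1+C\kappa)\sigma_k^2$.*

(c) *If $u_k\ge1$, then $0\le v-V_k/a_k^2\le e^{-2(T-u_k)}+Ce^{-2u_k}$.*

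*Proof.* (a) The derivative of $\log(e^{2u}-1)$ lies between $1/(u\wedge1)$ and $3/(u\wedge1)$. Hence $\log(\sigma_k^2/\sigma_{k-1}^2)\in[2\kappa/3,3\kappa]$. This gives the bounds on $\epsilon_k$, on $N$, and on $\gamma_k=\epsilon_k(1+\tanh(h_k/2))$. Since $u_k\ge3h_k$ and $h_k\le1/2$,
$$\gamma_k=\frac{2(1-e^{-h_k})}{1-e^{-2u_k}}\le\frac2{\sum_{j=0}^5e^{-j/2}}<\frac56.$$

(b) Let $x_k=V_k/\sigma_k^2-1$. By (6) and (a), $0\le x_{k-1}\le(1-\epsilon_k)x_k+C\kappa\epsilon_k$. Also $x_N=\sigma_N^{-2}\le\kappa$. Induction gives the claim.

(c) Let $\tilde v_k=V_k/a_k^2$. If $u_{k-1}\ge1$, then $\tilde v_{k-1}=c_k^2\tilde v_k+e^{2\kappa}-1$, where
$$0\le c_k=e^\kappa(1-\gamma_k)=2-e^\kappa-2(e^\kappa-1)\sigma_k^{-2}.$$
Since $v=(2-e^\kappa)^2v+e^{2\kappa}-1$ and $\tilde v_N=1$, induction gives
$$0\le v-\tilde v_{k-1}\le e^{-2\kappa}(v-\tilde v_k)+C\kappa e^{-2u_k}.$$
Iterating proves (c). ∎

### A.3 A potential function

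Define $U_S(y)=-S\log\int e^{-\|y-x\|^2/(2S)}\,d\mu(x)$. The Gibbs variational formula gives
$$U_S(y)=\min_\nu\Big\{\tfrac12\,\mathbb E_\nu\|y-X\|^2+S\operatorname{KL}(\nu\|\mu)\Big\},$$
and the posterior attains the minimum. Hence $U_S$ is nondecreasing in $S$, while $U_S/S$ is nonincreasing. Differentiation, Jensen's inequality and the choice $\nu=\mu$ give
$$\nabla U_S(y)=y-\mathbb E_{S,y}X,\qquad\nabla^2U_S\preceq I_D,\qquad\|\nabla U_S(y)\|^2\le2U_S(y)\le(\|y\|+\mathcal M_2(\mu))^2.\tag{7}$$
In particular, $\sqrt{2U_S}$ is 1-Lipschitz.

**Lemma 12.** *For $s>0$ and every $k$, $\ \mathbb E[\|y_0\|^s\mid\mathcal F_k]\le\Gamma^{C(s)}(\|y_k\|+a_k+\mathcal M_2(\mu))^s$.*

*Proof.* Write $U_j=U_{\sigma_j^2}$ and $G_j=\nabla U_j(y_j)$, so that $y_{j-1}-y_j=-\gamma_jG_j+\sqrt{\Delta_j}Z_j$. By monotonicity in $S$ and (7),
$$\begin{aligned}U_{j-1}(y_{j-1})-U_j(y_j)&\le-\gamma_j(1-\gamma_j/2)\|G_j\|^2+(1-\gamma_j)\sqrt{\Delta_j}\langle G_j,Z_j\rangle+\tfrac12\Delta_j\|Z_j\|^2\\&\le-\tfrac14\gamma_j\|G_j\|^2+2\sigma_j^2\|Z_j\|^2.\end{aligned}$$
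The second line uses Young's inequality and $\Delta_j/\gamma_j\le\sigma_j^2$. Summing over $j\le k$ gives
$$\sum_{j\le k}\gamma_j\|G_j\|^2\le2(\|y_k\|+\mathcal M_2(\mu))^2+8\sigma_k^2\sum_{j\le k}\|Z_j\|^2.$$
By Cauchy–Schwarz, $\|y_0\|\le C\sqrt N\big(\|y_k\|+\mathcal M_2(\mu)+\sigma_k(\sum_{j\le k}\|Z_j\|^2)^{1/2}\big)$. Take conditional moments. ∎

## B Upper Bound for Small Steps

### B.1 Proof of Lemma 6

Write $P\preceq_{\eta,\tau}P'$ if $P(B)\le e^\eta P'(B)+\tau$ for all $B$. Call two laws $(\eta,\tau)$-close if this holds in both directions. Markov kernels preserve the relation. A chain of relations with parameters $(\eta_i,\tau_i)$ yields one with parameters $(\sum\eta_i,\ e^{\sum\eta_i}\sum\tau_i)$.

Let $\tau=e^{-(A+C')\Lambda}$, where $C'$ is so large that $6(N+2)\tau\le e^{-A\Lambda}$. Constants in this proof may depend on $A$. By enlarging $C_A$, we may take $\kappa\Lambda^5$ as small as needed.

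Fix $k$ and drop it from $\sigma,\gamma,V,\Phi,m$. Put $H=U_{\sigma^2}/\sigma^2$ and $V'=(1-\gamma)^2V$. Both $V$ and $V'$ lie in $[\sigma^2/2,3\sigma^2/2]$.

*Step 1: a good set.* We claim that for $L=C_1\Lambda^2$ with $C_1$ large,
$$\pi_S(H>L/2)\le\tau\qquad\text{for }S\in[\sigma^2/2,3\sigma^2/2].\tag{8}$$
We have $\pi_{\sigma^2}=(2\pi\sigma^2)^{-D/2}e^{-H}$, $\sigma^2\ge e^{-\Lambda}$ and $\mathcal M_1(\pi_{\sigma^2})\le e^{2\Lambda}$. Splitting at radius $b$ gives
$$\pi_{\sigma^2}(H>L/2)\le e^{2\Lambda}/b+(2be^{\Lambda})^De^{-L/2}.$$
Cauchy–Schwarz, applied to the ratio of the two noise densities, gives $\pi_S(B)\le e^D\pi_{\sigma^2}(B)^{1/2}$. Choosing $b=e^{C\Lambda}$ and then $C_1$ proves (8).

Let $G=\{H\le L\}$. By (7), $\|\Phi(y)-y\|\le\gamma\sqrt{2U_{\sigma^2}(y)}$. The Lipschitz property then gives $H(\Phi(y))\ge(1-\gamma)^2H(y)\ge H(y)/2$. Therefore
$$\pi_V(G^c)\le\tau,\qquad\pi_{V'}(\Phi(G^c))\le\tau.\tag{9}$$

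*Step 2: the change of variables.* Fix $y\in G$. Put $\xi=(X-y)/\sigma$, $\bar\xi=(m(y)-y)/\sigma$ and $\lambda=\gamma/(1-\gamma)$. Let $\Sigma$ be the covariance of $\xi$ under $\mathbb E_{\sigma^2,y}$. The identity $\nabla\Phi=(1-\gamma)(I_D+\lambda\Sigma)$ holds at every point, so $\Phi$ is the gradient of a smooth strongly convex function and hence a diffeomorphism of $\mathbb R^D$.

Since $X-\Phi(y)=(1-\gamma)\sigma\,(\xi+\lambda(\xi-\bar\xi))$,
$$\frac{\pi_{V'}(\Phi(y))\det\nabla\Phi(y)}{\pi_V(y)}=\det(I_D+\lambda\Sigma)\ \mathbb E_{V,y}e^{-W},\qquad W=\frac{\sigma^2}V\Big(\lambda\langle\xi,\xi-\bar\xi\rangle+\frac{\lambda^2}2\|\xi-\bar\xi\|^2\Big).\tag{10}$$

For $S\in[\sigma^2,V]$ we have $U_S(y)/S\le L$. Bayes' formula thus gives $\mathbb P_{S,y}(\|\xi\|^2>3(L+t))\le e^{-t}$ for $t\ge0$. Also $\|\bar\xi\|^2\le2L$, so $|W|\le C\kappa(\|\xi\|^2+L)$. As $\kappa L$ is small, $\mathbb E_{V,y}[W^2e^{|W|}]\le C\kappa^2L^2$. With Lemma 11(b), it follows that
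$$\log\mathbb E_{V,y}e^{-W}=-\lambda\,\mathbb E_{V,y}\langle\xi,\xi-\bar\xi\rangle+O(\kappa^2L^2).$$
Next,
$$\Big|\frac d{dS}\mathbb E_{S,y}\langle\xi,\xi-\bar\xi\rangle\Big|=\frac{\sigma^2}{2S^2}\Big|\operatorname{Cov}_{S,y}\big(\langle\xi,\xi-\bar\xi\rangle,\|\xi\|^2\big)\Big|\le\frac{CL^2}{\sigma^2}.$$
At $S=\sigma^2$ the expectation equals $\operatorname{tr}\Sigma$, so at $S=V$ it is $\operatorname{tr}\Sigma+O(\kappa L^2)$. Finally, $\log\det(I_D+\lambda\Sigma)=\lambda\operatorname{tr}\Sigma+O(\kappa^2L^2)$. The first-order terms cancel, and the logarithm of (10) is $O(\kappa^2L^2)$.

Together with (9), this shows that the image of $\pi_V$ under $\Phi$ is $(C\kappa^2\Lambda^4,\tau)$-close to $\pi_{V'}$. Now convolve with $\mathcal N(0,\Delta_kI_D)$. One step of (4) maps $\pi_{V_k}$ to a law that is $(C\kappa^2\Lambda^4,\tau)$-close to $\pi_{V_{k-1}}$.

*Step 3: the two ends.* For $\|x\|\le\kappa a_N$, the log-likelihood ratio between $\mathcal N(x,a_N^2I_D)$ and $\mathcal N(0,a_N^2I_D)$ is Gaussian under either law. Its absolute mean and its variance are at most $\kappa^2$. These laws are therefore $(C\kappa\Lambda,\tau)$-close. Assumption 2 and Markov's inequality give $\omega\le\kappa$. Averaging over $x\sim\mu$,
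$$\operatorname{Law}(y_N)\preceq_{C\kappa\Lambda,\,2\tau}\pi_{V_N},\qquad\pi_{V_N}\preceq_{C\kappa\Lambda,\,\tau+\omega}\operatorname{Law}(y_N).$$

The log-likelihood ratio between $\mathcal N(0,V_kI_D)$ and $\mathcal N(0,\sigma_k^2I_D)$ at $z$ is at most $C\kappa(D+\|z\|^2/\sigma_k^2)$ in absolute value. Hence these laws are $(C\kappa\Lambda,\tau)$-close, and so are $\pi_{V_k}$ and $\pi_{\sigma_k^2}$. Chain these relations, use $N\le C\Lambda/\kappa$, and rescale by $a_k$. ∎

### B.2 Proof of Corollary 7

Let $Q=Q(\mu)$ and $P=P_\delta$. Pointwise,
$$|Q-P|\le(e^\eta-1)P+(Q-e^\eta P)_++(e^{-\eta}P-Q)_+.$$
By Lemma 6, the second term has mass at most $e^{-A\Lambda}$, and the third has mass at most $e^{-A\Lambda}+3\omega$. They are dominated by $Q$ and $P$, respectively. Hölder's inequality gives
$$\int\|x\|^p|Q-P|\le2\eta\,\mathcal M_p^p(P)+\big(\mathcal M_q^p(Q)+\mathcal M_q^p(P)\big)e^{-A\Lambda(1-p/q)}+3\,\mathcal M_q^p(P)\,\omega^{1-p/q}.$$
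We have $\mathcal M_s(P)\le\mathcal M_s(\mu)+C\sqrt{D\delta}$ for $s\in\{p,q\}$, and Lemma 12 with $k=N$ gives $\mathcal M_q(Q)\le e^{C\Lambda}$. So the middle term is at most $\kappa$ for large $A$. For the last term, Assumption 2 gives
$$M^p\omega^{1-p/q}\le M^q(\kappa e^T)^{p-q}\le\kappa.$$
Since $\mathbb W_p(\mu,P)\le\delta\mathcal M_p(\mu)+C\sqrt{D\delta}$, the first claim follows.

For the second claim, let $B_k$ be the set where the density of $Y_k$ exceeds $2eP_{u_k}$. Lemma 6 gives $\mathbb P(Y_k\in B_k)\le2e^{-A\Lambda}$. Let $\tilde s(\cdot,u_k)$ equal the exact score on $B_k$ and $s(\cdot,u_k)$ elsewhere.

By the chain rule and $2(e^h-1)^2/(e^{2h}-1)\le h$, the KL divergence of the exact path law from the $\tilde s$ path law is at most $2e\mathcal L_\mu(s)$. By Pinsker's inequality, their TV distance is at most $\sqrt{e\mathcal L_\mu(s)}$. With the same noise, the $s$ and $\tilde s$ chains agree until the latter visits some $B_k$. That event has probability at most $2Ne^{-A\Lambda}+\sqrt{e\mathcal L_\mu(s)}$. Add the two bounds. ∎

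## C Lower Bound for Small Steps

**Proof of Lemma 8.** The first coordinate evolves autonomously, and we denote it by $y_k$ in this appendix. Put $t_k=\sigma_k^{-2}$, $\ell_*=\log\frac w{1-w}<0$ and $\varsigma(\ell)=1/(1+e^{-\ell})$. The posterior mean is
$$m_k=\varsigma(\ell_k),\qquad\ell_k=\ell_*+t_k(y_k-\tfrac12).$$
Let $K$ be the largest index with $t_K\ge640\Lambda$. It exists because $\delta\le\kappa^{2/p}$ and $\kappa\le\Lambda^{-C}$. By Lemma 11(a), $t_K\le C\Lambda$.

*Step 1: the two ends.* Since $\mathbb E|\ell_N-\ell_*|\le Ce^{-T}$, we have $\mathbb Em_N=w+O(\kappa^2)$.

Apply Lemma 6 with $A=5$ and a union bound. With probability $1-O(\kappa^2)$, for all $k\le K$ the point $y_k$ is within $1/8$ of $\{0,1\}$, and the noise added at step $k$ is at most $1/8$ in absolute value. On this event each move has size at most $1/8+C\kappa$, so the chain never changes sides. Also $|m_K-\mathbf 1\{y_K>1/2\}|\le4e^{-3t_K/8}$. Hence
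$$Q(\mu_w)(x_1\ge1/2)=\mathbb Em_K+O(\kappa^2).\tag{11}$$

*Step 2: one step.* Fix $k>K$. Let $\tau_k=t_{k-1}-t_k=O(\kappa\Lambda)$, $\rho_k=\tau_k/t_k=O(\kappa)$ and $\nu_k=\tanh(h_k/2)$. Write $\mathsf A=1-2m_k$ and $\mathsf B=m_k(1-m_k)$. Using $t_{k-1}t_k\Delta_k=\tau_k$ in (4), we get $\ell_{k-1}=\ell_k+\mathsf a+\sqrt{\mathsf b}\,Z_k$, where
$$\mathsf a=-\tfrac12\tau_k\mathsf A-\tau_k\nu_k(y_k-m_k),\qquad\mathsf b=\tau_k(1+\rho_k).$$
In (5) we have $0\le o_k\le1$. So the second term of $\mathsf a$ has $L^3$ norm at most $C\kappa^2t_k(1+\sigma_k)\le C\kappa^2\Lambda$.

All derivatives of $\varsigma$ are bounded. Taylor's formula for $s\mapsto\mathbb E\,\varsigma(\ell_k+s\mathsf a+\sqrt{s\mathsf b}\,Z)$ gives, with $\mathcal D=\mathsf a\,\partial+\frac{\mathsf b}2\partial^2$,
$$\mathbb E[m_{k-1}\mid\mathcal F_k]-m_k=\mathcal D\varsigma(\ell_k)+\tfrac12\mathcal D^2\varsigma(\ell_k)+O\big((|\mathsf a|+\mathsf b)^3\big).$$
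The first four derivatives of $\varsigma$ at $\ell_k$ are $\mathsf B$, $\mathsf{AB}$, $\mathsf B(1-6\mathsf B)$ and $\mathsf{AB}(1-12\mathsf B)$. Substituting these and using $\mathsf A^2=1-4\mathsf B$,
$$\mathbb Em_{k-1}-\mathbb Em_k=\tau_k\,\mathbb E\Big[\tfrac12\rho_k\mathsf{AB}-\nu_k(y_k-m_k)\mathsf B-\tfrac12\tau_k\mathsf{AB}^2\Big]+O(\kappa^3\Lambda^3).\tag{12}$$

Since $t_k|y_k-m_k|\le|\ell_k-\ell_*|+t_k/2$ and $|\ell_k|\mathsf B$ is bounded, $\tau_k$ times the integrand is bounded by $C\kappa^2\Lambda^2$. Lemma 6 bounds the TV distance between the law of $y_k$ and $\pi_{\sigma_k^2}$ by $C\kappa\Lambda^5$. We may therefore evaluate the expectation in (12) under $\pi_{\sigma_k^2}$, at a cost of $O(\kappa^3\Lambda^7)$.

*Step 3: the expectations.* For $y\sim\pi_{1/t}$, the variable $\ell=\ell_*+t(y-1/2)$ has density
$$2\sqrt{w(1-w)}\,e^{-t/8}\cosh(\ell/2)\,\phi_t(\ell-\ell_*),\tag{13}$$
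where $\phi_t$ is the $\mathcal N(0,t)$ density. Consequently,
$$G(t):=\mathbb E[\mathsf{AB}]=\tfrac12\sqrt{w(1-w)}\,e^{-t/8}\,\mathbb E\,\chi(\ell_*+\sqrt tZ),\qquad\chi(\ell)=-\frac{\tanh(\ell/2)}{\cosh(\ell/2)}.$$
The function $\chi$ is odd and positive on the negative half-line, and $\ell_*<0$. Thus $G(t)>0$. The formula also shows that $G$, $G'$ and $G''$ are $O(e^{-t/8})$.

Integration by parts gives $\mathbb E[(y-m)\mathsf B]=t^{-1}\mathbb E[\partial_y\mathsf B]=G(t)$. Differentiating (13) gives $\frac d{dt}\mathbb E\varphi(\ell)=\frac12\mathbb E[\varphi''-\mathsf A\varphi']$. With $\varphi=\mathsf{AB}$, this reads $G'(t)=-3\,\mathbb E[\mathsf{AB}^2]$. So (12) becomes
$$\mathbb Em_{k-1}-\mathbb Em_k=\tau_k\Big[\big(\tfrac12\rho_k-\nu_k\big)G(t_k)+\tfrac16\tau_kG'(t_k)\Big]+O(\kappa^3\Lambda^7).$$

*Step 4: summation.* Let $u(t)=\frac12\log(1+1/t)$ and $\bar u=u\wedge1$. Since $|dt/du|=2t(1+t)$, up to factors $1+O(\kappa)$ we have
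$$\tau_k=2\kappa\,t_k(1+t_k)\bar u(t_k),\qquad\nu_k=\tfrac12\kappa\,\bar u(t_k).$$
The sum over $k>K$ is therefore a Riemann sum of a Lipschitz, exponentially decaying function over $[t_N,t_K]$. Its mesh is $O(\kappa\Lambda)$, and $t_N=O(\kappa^4)$. Hence
$$\mathbb Em_K-\mathbb Em_N=\kappa\int_0^\infty\Big[(t+\tfrac12)\,\bar u\,G+\tfrac13t(1+t)\,\bar u\,G'\Big]dt+O(\kappa^2\Lambda^8).$$
Almost everywhere, $(t(1+t)\bar u)'=(1+2t)\bar u-\frac12\mathbf 1\{u<1\}$. Integrating by parts, the integral equals
$$\frac16\int_0^\infty\Big[(1+2t)\,\bar u(t)+\mathbf 1\{u(t)<1\}\Big]G(t)\,dt.$$
This is positive and continuous in $w$, so it is bounded below on $[1/5,1/3]$. Combine this with Step 1 and $\kappa\le\Lambda^{-C}$. ∎

## D Upper Bound for Large Steps

**Proof of Lemma 9.** Lemma 11(a) gives $1-\gamma_j\le\sigma_{j-1}/\sigma_j$. By (5), there is a constant $C_0$ such that
$$\|m_j(y_j)\|\le\sigma_j/\Lambda^2\ \text{ for all }j>k\quad\Longrightarrow\quad\|o_k\|\le C_0\sigma_k/\Lambda.\tag{14}$$
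Let $B=C_1\sqrt\Lambda$ with $C_1\ge C_0$ large. Let $K$ be the least index with $\sigma_K\ge C_2\Gamma^4$, or $K=N$ if there is none. For $k>K$, define
$$\mathcal R_k(z)=\int_{\|x\|>\sigma_k/(2\Lambda^2)}\exp\Big(\frac{\langle z,x\rangle-\|x\|^2/2}{\sigma_k^2}\Big)d\mu(x),\qquad\mathcal A_k=\{\|z\|>B\sigma_k\}\cup\{\mathcal R_k(z)>c_1\Lambda^{-3}\}.$$
Put $\mathcal A_K=\mathbb R^D$. The constant $C_2$ is large and $c_1$ is small, both in terms of $C_1$.

*Step 1: outside $\mathcal A_k$ the posterior mean is small.* Let $z\notin\mathcal A_k$, $\|o\|\le C_0\sigma_k/\Lambda$ and $y=z+o$. Then $\|y\|\le2B\sigma_k$. Write
$$m_k(y)=\frac{\int xe^{E(x)}d\mu}{\int e^{E(x)}d\mu},\qquad E(x)=\frac{\langle y,x\rangle-\|x\|^2/2}{\sigma_k^2}.$$
By Jensen's inequality and $\mathcal M_2(\mu)\le\Gamma$, the denominator is at least $1/2$. Split the numerator into three regions.

- The region $\|x\|\le\sigma_k/(2\Lambda^2)$ contributes at most $\sigma_k/(2\Lambda^2)$ to $\|m_k(y)\|$.
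- On the region $\|x\|>4B\sigma_k$ we have $E\le0$, so it contributes at most $2\Gamma$.
- The remaining region contributes at most $8B\sigma_ke^{4BC_0/\Lambda}\mathcal R_k(z)$.

Each of the last two is at most $\sigma_k/(4\Lambda^2)$. Hence $\|m_k(y)\|\le\sigma_k/\Lambda^2$.

Let $k^*$ be the largest $k\ge K$ with $z_k\in\mathcal A_k$. The event $\{k^*=k\}$ belongs to $\mathcal F_k$. On this event, induction with (14) gives $\|o_k\|\le C_0\sigma_k$. Lemma 12 therefore yields
$$\mathbb E\|y_0\|^p\le\Gamma^C\sum_{k=K}^N\mathbb E\big[(\|z_k\|+a_k)^p\,\mathbf 1\{z_k\in\mathcal A_k\}\big]\le\Gamma^C\Big(1+\sum_{k>K}e^{pu_k}\,\mathbb P(z_k\in\mathcal A_k)\Big).\tag{15}$$
The last step uses $a_K\le\Gamma^C$ and the Gaussian tail bound $\mathbb E[(\|z_k\|+a_k)^p;\|z_k\|>B\sigma_k]\le a_k^pe^{-q\Lambda}\le1$.

*Step 2: the probability of $\mathcal A_k$.* Under $\mathcal N(0,\sigma_k^2I_D)$, the mean of $\mathcal R_k$ is $\mu(\|x\|>\sigma_k/(2\Lambda^2))$. Two applications of Markov's inequality show that this Gaussian gives $\mathcal A_k$ mass at most $\Gamma^Ce^{-qu_k}$.

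Let $v_k=V_k/\sigma_k^2\ge1$, and choose $\varrho\ge1$ with $\mathcal I(\varrho)=qu_k$. Suppose first that $\varrho\ge v_k$. On the ball $\|z\|^2\le D\varrho\sigma_k^2$, the density of $z_k$ relative to $\mathcal N(0,\sigma_k^2I_D)$ is at most
$$v_k^{-D/2}e^{D\varrho(1-1/v_k)/2}=e^{\mathcal I(\varrho)-\mathcal I(\varrho/v_k)}.$$
By (3), $z_k$ lies outside the ball with probability at most $e^{-\mathcal I(\varrho/v_k)}$. Therefore
$$\mathbb P(z_k\in\mathcal A_k)\le\Gamma^Ce^{-\mathcal I(\varrho/v_k)}.$$
If $\varrho<v_k$, this bound is trivial.

Lemma 11(c) gives $v_k\le v(1+\sigma_k^{-2})$, and (3) gives $D\varrho\le C\Lambda$. Thus $\mathcal I(\varrho/v_k)\ge\mathcal I(\varrho/v)-C$. Each summand on the right of (15) is at most $\Gamma^C\exp\{\frac pq\mathcal I(\varrho)-\mathcal I(\varrho/v)\}\le\Gamma^Ce^\Psi$. Since $N\le C\Gamma$, $\Psi\ge0$ and $\|Y_0\|\le\|y_0\|$, the lemma follows. ∎

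## E Lower Bound for Large Steps

Here $\mu=\mathrm{St}(\alpha,r)$, and constants depend only on $A$. Put $J(\xi)=\mathcal I(\xi^2/D)$. For $\zeta=\xi-\sqrt D\ge0$,
$$J'(\xi)=\xi-D/\xi\in[\zeta,2\zeta],\qquad\zeta^2/2\le J(\xi)\le\zeta^2.\tag{16}$$
Fix a large constant $C_*$. Call a point $y$ *captured at step $k$* if $\|y\|\ge2Dr$ and $\xi=\|y\|/\sigma_k$ satisfies
$$J(\xi)\ge\alpha\log(\sigma_k\vee1)+C_*\log(\Gamma\xi).\tag{17}$$
Condition (17) implies $\xi>\sqrt D$ and $\zeta^2\ge C_*\log(\Gamma\xi)$. By (16), it continues to hold when $\xi$ is increased.

The law $\mu$ is a mixture of the laws $\mathcal N(0,\Theta I_D)$, where $\Theta$ has density $c_\alpha r^\alpha x^{-\alpha/2-1}e^{-r^2/(2x)}$. Let $S=\sigma_k^2+\Theta$, and let $\mathbb E'$ denote expectation over $\Theta$ given the noisy point $y$. Then
$$\Phi_k(y)=\big(1-g_k\,\mathbb E'[1/S]\big)\,y,\qquad0\le g_k\,\mathbb E'[1/S]\le\gamma_k.\tag{18}$$

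**Lemma 13.** *Let $y$ be captured at step $k$. Put $\ell=\log(\Gamma\xi)$ and $D'=\|y\|^2\,\mathbb E'[1/S]$.*

(a) *$D'\le(\sqrt D+C\sqrt\ell)^2$, with $C$ independent of $C_*$.*

(b) *If also $\sigma_k\ge10$, then $\mathbb E\big[\|y_{k-1}\|/\sigma_{k-1}\mid y_k=y\big]-\sqrt D\ge(1+c\kappa)\zeta$.*

*Proof.* Drop the index $k$, and put $\rho=\|y\|^2/D\ge\sigma^2$.

(a) The posterior of $\Theta$ has density $e^{-\frac D2f(\rho/S)}/\mathcal Z$ relative to the prior. If $S/\rho\in[1+\frac1{2D},1+\frac1D]$, then $f(\rho/S)\le1/D$ and $r^2\le\Theta\le2\rho$. Integrating over this range,
$$\mathcal Z\ge c\,r^\alpha\rho^{-\alpha/2}/D\ge\Gamma^{-C}(\sigma\xi)^{-\alpha}.$$

Let $\mathcal S=\{\Theta\le\sigma^2/\xi^2\}$. On $\mathcal S$ we have $\xi^2-1\le\|y\|^2/S\le\xi^2$. Hence, by (17),
$$\mathbb P'(\mathcal S)\le e^{1/2-J(\xi)}/\mathcal Z\le1/(2\xi^2).$$
The event $\mathcal S$ thus contributes at most $1/2$ to $D'$.

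The prior mass of $\mathcal S^c$ is at most $C(\xi/\sigma)^\alpha$. The KL divergence of the posterior from the prior, both conditioned on $\mathcal S^c$, is nonnegative. This gives
$$\mathbb E'\big[\tfrac D2f(\rho/S)\mid\mathcal S^c\big]\le\log\frac{\mathbb P(\mathcal S^c)}{\mathcal Z\,\mathbb P'(\mathcal S^c)}\le C\ell.$$
By Jensen's inequality, $\mathcal I(\mathbb E'[\rho/S\mid\mathcal S^c])\le C\ell$. Now (16) gives (a).

(b) Let $F(s)=\mathbb E\|se_1+\sqrt\epsilon Z\|$. On $s\ge0$ this function is nondecreasing and 1-Lipschitz. The Gaussian variance bound gives $F(s)^2\ge s^2+\epsilon(D-1)$.

By (18), the conditional expectation in (b) equals $F(\xi-\gamma D'/\xi)/\sqrt{1-\epsilon}$. Part (a) gives $D'-D\le C\xi\sqrt\ell$. So this expectation is at least
$$F(s_0)/\sqrt{1-\epsilon}-C\kappa\sqrt\ell,\qquad s_0=\xi-\gamma D/\xi.$$
Expanding $s_0^2$,
$$F(s_0)^2-(1-\epsilon)\xi^2\ge(\xi^2-D)\Big(\epsilon-\frac{\gamma^2D}{\xi^2}\Big)+D(2\epsilon-2\gamma+\gamma^2)-\epsilon.$$
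Here $2\epsilon-2\gamma+\gamma^2=(b^2/\sigma^2)(4a^2/\sigma^2-2)\ge0$. Moreover,
$$\gamma^2/\epsilon=4\tanh(h/2)\,a^2/\sigma^2\le4.04\tanh(1/4)<0.99.$$
Since $\xi^2-D\ge\xi\zeta\ge C_*$, the right side is at least $\epsilon\xi\zeta/200$. It follows that $F(s_0)/\sqrt{1-\epsilon}\ge\xi+\epsilon\zeta/600$. For large $C_*$, the inequality $\zeta^2\ge C_*\ell$ absorbs the term $C\kappa\sqrt\ell$. ∎

**Proof of Lemma 10.** The constant in the condition $u\ge C\log\Gamma$ is chosen after all the other constants.

*Step 1: entry.* Choose $k$ with $u-C_1\log\Gamma-1\le u_k\le u-C_1\log\Gamma$. Lemma 11(c) gives $V_k/\sigma_k^2\ge v(1-\Gamma^{-2})$. By (18), $\|\Phi_j(y)\|\ge(1-\gamma_j)\|y\|$ for all $j$. Induction shows that $\|y_k\|$ stochastically dominates $\|z_k\|$. Hence, with probability at least $\mathbb P(v\chi_D^2\ge D\varrho)$,
$$\|y_k\|/\sigma_k\ge\xi_*:=\sqrt{D\varrho(1-\Gamma^{-2})}.$$
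Condition on such a $y_k$. By (3), $\xi_*^2\le C\Lambda$ and $J(\xi_*)\ge\alpha u-C$. By (16), $\zeta_*=\xi_*-\sqrt D$ is then at least a large multiple of $\sqrt{\log\Gamma}$.

*Step 2: growth.* Let $\zeta_j=\|y_{k-j}\|/\sigma_{k-j}-\sqrt D$ for $0\le j\le j_1:=\lceil C_3\kappa^{-1}\log\Gamma\rceil$. The lower bound on $u$ ensures that $\sigma_{k-j}\ge10\vee2Dr$ throughout this range.

Let $\lambda=1+c\kappa$ be the factor in Lemma 13(b). The differences $\zeta_j-\mathbb E[\zeta_j\mid\mathcal F_{k-j+1}]$ are conditionally sub-Gaussian with variance proxy $C\kappa$. Thus the martingale
$$\mathsf M_j=\sum_{i=1}^j\lambda^{-i}\big(\zeta_i-\mathbb E[\zeta_i\mid\mathcal F_{k-i+1}]\big)$$
has variance proxy $Cs_j$, where $s_j=(j\kappa)\wedge1$. By a union bound, with probability at least $1-1/(2\Gamma)$ we have $|\mathsf M_j|\le C\sqrt{s_j\log\Gamma}\le\zeta_*/2$ for all $j$.

Work on this event. If the points with indices $k,\dots,k-j+1$ are captured, Lemma 13(b) gives $\zeta_j\ge\lambda^j(\zeta_*+\mathsf M_j)$. Since $\lambda^j\ge1+cs_j$,
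$$\zeta_j\ge\zeta_*+\tfrac c2s_j\zeta_*-C\sqrt{s_j\log\Gamma}\ge\zeta_*-\frac{C_2\log\Gamma}{\zeta_*}.$$
Here $C_2$ does not depend on $C_1$. By (16), the number $\xi_-=\xi_*-C_2\log\Gamma/\zeta_*$ satisfies
$$J(\xi_-)\ge\alpha u-C-2C_2\log\Gamma\ge\alpha u_k+C_*\log(\Gamma\xi_-)$$
when $C_1$ is large. So $y_{k-j}$ is captured too. By induction, $\zeta_{j_1}\ge\lambda^{j_1}\zeta_*/2$. Given any constant $C_4$, we may choose $C_3$ so that $\zeta_{j_1}\ge2\Gamma^{C_4}$.

*Step 3: the remaining steps.* Put $\sigma'=\sigma_{k-j_1}\ge\Gamma^{-C}e^u$. We have $\|y_{k-j_1}\|\ge2\Gamma^{C_4}\sigma'$. For $C_4$ large, any later point with $\|y_i\|\ge\Gamma^{C_4}\sigma'$ is captured. By Lemma 13(a), its drift has norm
$$g_iD'/\|y_i\|\le\sigma_iD'/\xi\le\sigma'.$$
Until the norm first falls below $\Gamma^{C_4}\sigma'$, the total displacement is therefore at most $\sigma'\sum_{i\le k-j_1}(1+\|Z_i\|)$. This sum has mean at most $C\Gamma^2$, so it is below $\Gamma^{C_4}$ with probability at least $1-1/(2\Gamma)$. On that event the norm never falls below $\Gamma^{C_4}\sigma'$. Hence $\|Y_0\|\ge\|y_0\|/e\ge\sigma'$. ∎

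## F Proofs of the Main Results

### F.1 Proof of Theorem 4

Suppose first that $\kappa\le\Lambda^{-C_1}$, with $C_1$ large. Proposition 3(a) gives $0\le\Psi\le C$. Corollary 7 and $\delta^{p/2}\le\kappa$ give the upper bound. By Lemma 8, every coupling of $\mu_{1/4}$ with $Q(\mu_{1/4})$ moves mass at least $c\kappa$ from the origin to $\{x_1\ge1/2\}$. Hence $\mathcal E\ge c\kappa$.

Now suppose that $\kappa>\Lambda^{-C_1}$. Then $\Gamma\le\Lambda^{C_1+1}$, and it suffices to prove $\Gamma^{-C}e^\Psi\le\mathcal E\le\Gamma^Ce^\Psi$. The upper bound follows from Lemma 9 and $\mathbb W_p(\mu,Q(\mu))\le1+\mathcal M_p(Q(\mu))$.

For the lower bound, take $\mu=\mathrm{St}(\alpha,r)$ with $\alpha=q+1/\Lambda$ and $r=c/\Lambda$. Then $\mathcal M_q^q(\mu)\le Cr^qD^{q/2}/(\alpha-q)<1$. Let $\varrho$ attain $\Psi$, and put $u=\mathcal I(\varrho)/\alpha$. We have $\mathcal I(\varrho)/q-1\le u\le T$.

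If $u\ge C\log\Gamma$, then Lemma 10 and (3) give $\mathbb E\|Y_0\|^p\ge\Gamma^{-C}e^\Psi$. Otherwise $e^\Psi\le\Gamma^C$. In either case,
$$1+\mathcal E\ge\Gamma^{-C}e^\Psi.$$

It remains to show that $\mathcal E\ge\Gamma^{-C}$. Take $\mu=\mathcal N(0,r^2I_D)$ with $\mathcal M_q(\mu)=1/2$, so that $c/\sqrt D\le r\le1/2$. By (6), the output is a centered isotropic Gaussian with coordinate variance
$$r^2+\frac{\sigma_0^2(1-r^2)+E_0}{a_0^2}.$$
If $\sigma_0\ge r$, the excess over $r^2$ is at least $cr^2$. Otherwise, let $k$ be the least index with $\sigma_k\ge r$. Then $E_{k-1}\ge2b_k^2\ge c\kappa^2r^4$. Since $g_j/S_j\le5/6$ and $\sum_{j<k}g_j/S_j\le2$, (6) gives $E_0\ge cE_{k-1}$. In both cases the excess is at least $\Gamma^{-C}$. Comparing expected norms gives $\mathbb W_p(\mu,Q(\mu))\ge\Gamma^{-C}$.

Finally, each target used for a lower bound has $\mathcal M_q(\mu)<1$. Almost surely, its empirical measures eventually satisfy $\mathcal M_q(\hat\mu_n)\le1$ and converge weakly to $\mu$. Their scores then converge pointwise, so the joint densities of $(Y_N,\dots,Y_0)$ converge pointwise. Scheffé's lemma gives $Q(\hat\mu_n)\to Q(\mu)$ in TV. By lower semicontinuity of $\mathbb W_p$ under weak convergence,
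$$\liminf_n\mathbb W_p(\hat\mu_n,Q(\hat\mu_n))\ge\mathbb W_p(\mu,Q(\mu)).$$
This proves the last assertion. ∎

### F.2 Proof of Theorem 5

Here $\Lambda\asymp\log n$. Assumption 2 holds with $M=nR$ when $C_0$ is large. Write $\hat Q=Q(\hat\mu_n)$. On the event $\mathcal M_q(\hat\mu_n)\le M$, Corollary 7 with large $A$ gives
$$\mathbb W_p(\hat\mu_n,\hat Q)\lesssim n^{-\theta/p}(\log n)^{5/p}\big(1+\mathcal M_p(\hat\mu_n)\big),\qquad\operatorname{TV}(Q[\hat s_n],\hat Q)\lesssim n^{-\frac{pq}{d(q-p)}}.\tag{19}$$

(a) For all $x,y$,
$$\|y\|\mathbf 1\{\|y\|>R\}\le2\|y-x\|+2\|x\|\mathbf 1\{\|x\|>R/2\}.$$
Applying this to an optimal coupling of $\mu$ and $\hat Q$ gives
$$\mathbb W_p(\mu,\mathcal T_R(\hat Q))\lesssim\mathbb W_p(\mu,\hat Q)+R^{-(q-p)/p}=\mathbb W_p(\mu,\hat Q)+n^{-1/d}.$$
Both truncated laws live on a set of diameter $2R\sqrt D$. Hence
$$\mathbb W_p\big(\mathcal T_R(\hat Q),\mathcal T_R(Q[\hat s_n])\big)\le2R\sqrt D\,\operatorname{TV}(Q[\hat s_n],\hat Q)^{1/p}\lesssim n^{-1/d}.$$
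The event $\mathcal M_q(\hat\mu_n)>M$ has probability $O(M^{-q})$, and the error on it is $O(R)$. Now use the triangle inequality, (19) and $\mathbb E\mathcal M_p(\hat\mu_n)\le\mathcal M_p(\mu)$.

(b) Take $\mu=\mu_{1/4}$. Then $\hat\mu_n=\mu_{\hat w}$, and $|\hat w-1/4|\le n^{-1/2}$ with probability at least $1/2$. On this event, Lemma 8 gives $\hat Q(x_1\ge1/2)\ge1/4+c\kappa-n^{-1/2}$.

Since $\|o_0\|\le1$ in (5), we have $\hat Q(\|x\|_\infty>R)=o(\kappa)$. Since $\theta\le p/d<1/2$, both $n^{-1/2}$ and the TV bound in (19) are $o(\kappa)$. The estimator therefore gives $\{x_1\ge1/2\}$ mass at least $1/4+c\kappa/2$. Its $\mathbb W_p$ distance from $\mu$ is thus $\gtrsim\kappa^{1/p}$. ∎

### F.3 Proof of Proposition 1

The target is $\mathrm{St}(\alpha,\sqrt\alpha)$, and $\log\Gamma=O(\log D)$. Fix $1<\varrho<v$. Then $\mathbb P(v\chi_D^2\ge D\varrho)\to1$. Lemma 10 shows that $D^{-1}\log\|Y_0\|\ge f(\varrho)/(2\alpha)-o(1)$ with probability tending to one. Let $\varrho\uparrow v$.

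For the upper bound, fix $2\le q<\alpha$ and $0<p<q/v$. We have $\mathcal M_q(\mu)=O(\sqrt D)\le\Gamma$ for large $D$. Lemma 9, Proposition 3(b) and Markov's inequality give $D^{-1}\log\|Y_0\|\le\psi/p+o(1)$ with probability tending to one. As $p\downarrow0$, we have $\psi/p\to f(v)/(2q)$. Let $q\uparrow\alpha$. ∎
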